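\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\sig}{{\sf sigmoid}}
\newcommand{\TV}{{\sf TV}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\bk}{\bar{\kappa}}

\title{Robust Estimation with JS-GAN beyond Vanishing Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Huber's $\epsilon$-contamination model, the Jensen-Shannon GAN with a two-layer discriminator is known to estimate a Gaussian mean at the minimax rate, provided that the $\ell_1$ bound $\kappa$ on its output weights vanishes as fast as $s\asymp\sqrt{p/n}+\epsilon$. We remove this condition. For every bounded $\kappa$, the same estimator has squared error $O(s^2\log(e+\kappa/s))$, where the existing argument gives $O(s^2+\kappa s)$. A version of the bound holds for growing $\kappa$. We prove a matching lower bound whenever $\epsilon$ exceeds a constant multiple of $\sqrt{p/n}$. Large weights also bring a gain: with $\kappa\asymp\log(n/p)$, contamination that is separated from the clean data by a hyperplane drops out of the error bound. The upper bound extends to unknown covariance. For the elliptical generator, in contrast, the squared error can be of order $\kappa\epsilon$ even when the clean data are Gaussian.
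\end{abstract}

\section{Introduction}

Huber's $\epsilon$-contamination model \cite{huber} describes a sample of the form
\begin{equation}
X_1,\dots,X_n\stackrel{iid}{\sim}P=(1-\epsilon)P_\theta+\epsilon Q,\label{eq:huber}
\end{equation}
in which $\theta$ is the target and nothing is known about $Q$. When $P_\theta=N(\theta,I_p)$, the minimax squared error is of order $\frac pn\vee\epsilon^2$ \cite{cgr}. Gao, Liu, Yao and Zhu \cite[Theorem 3.2]{glyz} proved that this rate is attained by the original generative adversarial net \cite{gan}, or JS-GAN, with discriminators
$$D(x)=\sig\Big(\sum_{j\ge1}w_j\sigma(u_j^Tx+b_j)\Big),\qquad \sum_{j\geq 1}|w_j|\le\kappa,$$
under the condition
\begin{equation}
\kappa=O\big(\sqrt{p/n}+\epsilon\big).\label{eq:small}
\end{equation}

Condition (\ref{eq:small}) forces every discriminator to be uniformly close to $1/2$, so that the logarithmic loss is essentially linear. The experiments in \cite{glyz} do not impose it. The authors regard it as a requirement of the proof, and they observe numerically that unconstrained weights grow, and the error falls, as the outliers move far away. Their proof does not explain this behavior. Even with its free parameter optimized, it bounds the squared error at $\kappa=1$ only by $\sqrt{p/n}+\epsilon$, the square root of the minimax rate.

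This paper studies the same estimator without (\ref{eq:small}). We obtain four results.
\begin{enumerate}
\item With $s\asymp\epsilon+(1+\kappa)\sqrt{p/n}$, the squared error is $O(s^2\log(e+\kappa/s))$ for every $\kappa>0$ such that $s$ is small (Theorem \ref{thm:upper}). This contains Theorem 3.2 of \cite{glyz}. At $\kappa=1$ it replaces the bound $s$ by $s^2\log(1/s)$.
\item This bound is sharp when contamination dominates sampling error and $\kappa\le1/\epsilon$ (Theorem \ref{thm:lower}). In that range, (\ref{eq:small}) is necessary as well as sufficient for the exact minimax rate.
\item With $\kappa=2\log(n/p)$, outliers in a halfspace of small Gaussian measure do not enter the error bound (Theorem \ref{thm:far}). Combining two values of $\kappa$ gives an estimator that has this property and also attains the minimax rate (Corollary \ref{cor:two}).
\item For bounded $\kappa$, the loss remains logarithmic when the generator also learns a covariance matrix (Theorem \ref{thm:cov}). It becomes polynomial when the generator ranges over elliptical distributions (Theorem \ref{thm:ell}).
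\end{enumerate}
One regime is not settled. When $\epsilon\ll\sqrt{p/n}\ll\kappa\le 1$, we do not know whether the logarithm in our upper bound is needed.

The theorem of \cite{glyz} has been extended to other $f$-divergences \cite{wu}, and to proper scoring rules and scatter matrices \cite{gyz}, where (\ref{eq:small}) is retained. The closest work to ours is that of Wang and Tan \cite{wt}, who draw attention to (\ref{eq:small}) and study spline discriminators whose size is not tied to $\epsilon$. Their error bounds are linear in $\epsilon$ for the hinge loss. For the JS loss they scale as $\sqrt\epsilon$, even at the population level. Zhu, Jiao and Jordan \cite[Corollary 1]{zjj} state an error of order $s\log(1/s)$ for a sub-Gaussian generator class and several losses, including the JS loss with $\kappa=1$. For that loss, their argument passes from an excess objective $t$ to a discrepancy $O(t)$ between expectations. For two Gaussians at a small distance $d$ these quantities have orders $d^2$ and $d$, so that step is not available to us. Outside the GAN framework, error $O(\epsilon)$ is achievable in almost linear time \cite{dkpp}. Our results concern the statistical behavior of the GAN objective and make no computational claim.

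Our argument has several antecedents. The link between restricted $f$-GANs and moment matching is developed in \cite{lc,ft} and \cite[Proposition 3.1]{glyz}. Our preliminary localization is the minimum distance argument of \cite{dl,glyz}. Integrating halfspace discrepancies against a Gaussian tail, at the cost of a factor $\sqrt{\log(1/\epsilon)}$, is familiar from \cite{dkk,zjs}. The new step is to apply this integration to the optimal discriminator itself.

Section \ref{sec:setup} defines the estimator and describes its optimal discriminator. Sections \ref{sec:mean}, \ref{sec:cov} and \ref{sec:ell} treat the Gaussian mean, unknown covariance and elliptical distributions. Section \ref{sec:disc} discusses the results, and Section \ref{sec:pf} contains the proofs.

Our notation is as follows. We write $Gf=\int f\,dG$ for a signed measure $G$, $\Pn$ for the empirical distribution, and $P_\eta=N(\eta,I_p)$. The standard normal density, distribution function and upper tail are $\phi$, $\Phi$ and $\bar\Phi$, and $\sig(t)=1/(1+e^{-t})$. The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $\|\cdot\|$ is the Euclidean norm. Halfspaces may be open or closed, and include $\emptyset$ and $\R^p$. The constants $c,C>0$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ are universal unless stated otherwise. For $\kappa>0$ and $\delta\in(0,1)$, we set throughout
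\begin{equation}
\Delta=\sqrt{\frac{p+\log(1/\delta)}{n}},\qquad s=\epsilon+(1+\kappa)\Delta,\qquad \bk=\kappa\wedge1.\label{eq:s}
\end{equation}

\section{JS-GAN and Its Optimal Discriminator}\label{sec:setup}

\subsection{The Estimator}

Let $\sigma:\R\to[0,1]$ be nondecreasing, with limits $0$ and $1$ at $-\infty$ and $+\infty$. This covers the indicator, sigmoid and ramp activations of \cite{glyz}. A \emph{neuron} is a function $g(x)=\sigma(u^Tx+b)$ with $u\in\R^p$ and $b\in\R$. Define
$$\T_\kappa=\Big\{T=\sum_{j\ge1}w_jg_j:\ \sum_{j\ge1}|w_j|\le\kappa,\ \mbox{each $g_j$ is a neuron}\Big\}.$$
Let $\ell(t)=\log(2\,\sig(t))$. Then $\ell(0)=0$, $\ell'=1-\sig$ and $-1/4\le\ell''<0$. In particular, $\ell$ is $1$-Lipschitz and
\begin{equation}
\ell(t)\ge t/2-t^2/8.\label{eq:quad}
\end{equation}
For a distribution $G$ and a discriminator $D=\sig(T)$, the JS-GAN objective is
$$J(G,T)=\Pn\log D+G\log(1-D)+\log4=\Pn\ell(T)+G\ell(-T).$$
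The estimator minimizes $F(G)=\sup_{T\in\T_\kappa}J(G,T)\geq 0$ over a generator class $\Q$. We call $\wh G\in\Q$ a \emph{near minimizer} if
$$F(\wh G)\le\inf_{G\in\Q}F(G)+s(\kappa\wedge s).$$

Near minimizers cover networks of finite width, by Maurey's sampling argument \cite{barron}. Each $T\in\T_\kappa$ is the expectation of a random function of the form $\pm\kappa g$ or $0$. An average of $k$ independent copies has pointwise variance at most $\kappa^2/k$. Since $\ell''\ge-1/4$, restricting the supremum to networks with $k$ neurons lowers $F$ by at most $\kappa^2/(4k)$. Thus the JS-GAN estimator of any width $k\ge(\kappa/s)^2$ is a near minimizer.

\subsection{Approximate Matching of Halfspaces}

We adopt two conventions that leave $F$ unchanged. First, we count the indicators of halfspaces as neurons, since they are bounded pointwise limits of neurons. Second, when $G$ is a nondegenerate Gaussian, we replace $\T_\kappa$ by its closure in $L_2(\Pn+P+P_0)$, where $P$ is the law of the data. Every element of the closure is an almost everywhere limit of networks bounded by $\kappa$, so the uniform bounds on integrals proved below extend to it. The closure is convex and weakly compact, and $J(G,\cdot)$ is concave and continuous on it. Hence the supremum is attained at some $T_0$, which we call \emph{optimal at $G$}.

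With $D_0=\sig(T_0)$, the derivative of $J(G,\cdot)$ at $T_0$ and its size over neurons are
\begin{equation}
\Lambda(h)=\Pn[(1-D_0)h]-G[D_0h],\qquad \mu=\sup_{g\ \mathrm{neuron}}|\Lambda(g)|.\label{eq:mu}
\end{equation}

\begin{proposition}\label{prop:kkt}
Let $T_0$ be optimal at a nondegenerate Gaussian $G$. Then $\Lambda(T_0)=\kappa\mu$. Moreover, for $0\le\kappa'<\kappa$ and $T^*\in\T_{\kappa'}$,
$$\mu\le\frac{F(G)-J(G,T^*)}{\kappa-\kappa'}.$$
In particular, $\mu\le F(G)/\kappa$.
\end{proposition}
\begin{proof}
Optimality over a convex set gives $\Lambda(T-T_0)\le0$ for all $T\in\T_\kappa$. Therefore $\Lambda(T_0)=\sup_{T\in\T_\kappa}\Lambda(T)=\kappa\mu$. By concavity, $J(G,T^*)\le F(G)+\Lambda(T^*-T_0)\le F(G)-(\kappa-\kappa')\mu$. The last claim is the case $T^*=0$.
\end{proof}

To see how the proposition is used, take $\kappa=1$. The value $F(P_\theta)$ can be of order $s$, whereas the JS divergence between Gaussians at distance $d$ is of order $d^2$. Comparing these two values gives only $d\lesssim\sqrt s$. The proposition provides more information: it implies that $\ell(-T_0)$ has $P_\theta$-integral $O(s)$ over \emph{every} halfspace. We deduce that a small move of the generator by a distance $d$ gains only $O(ds\sqrt{\log(1/s)})$ against $T_0$. The discriminator can answer by adding one neuron, which wins back a multiple of $d^2$.

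\section{Robust Mean Estimation with General Weights}\label{sec:mean}

In this section $\Q=\{P_\eta:\eta\in\R^p\}$, and we write $\wh G=P_{\wh\theta}$.

\subsection{Upper and Lower Bounds}

The upper bound holds over a total variation neighborhood, which contains the model (\ref{eq:huber}).

\begin{thm}\label{thm:upper}
Let $\kappa>0$, and suppose that $s\le c$ for a sufficiently small $c>0$. Let $X_1,\dots,X_n$ be i.i.d.\ from any $P$ with $\TV(P,P_\theta)\le\epsilon$. With probability at least $1-\delta$, every near minimizer satisfies
$$\|\wh\theta-\theta\|^2\le Cs^2\log\Big(e+\frac\kappa s\Big).$$
\end{thm}

For $\kappa=O(1)$, the choice $\log(1/\delta)=p+n\epsilon^2$ gives
$$\|\wh\theta-\theta\|^2\lesssim\Big(\frac pn\vee\epsilon^2\Big)\log\Big(e+\frac{\kappa}{\sqrt{p/n}+\epsilon}\Big)$$
with probability at least $1-e^{-(p+n\epsilon^2)}$. Under (\ref{eq:small}) the logarithm is bounded, and we recover \cite[Theorem 3.2]{glyz}. The next result shows that the logarithm belongs to the estimator.

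\begin{thm}\label{thm:lower}
There are constants $c,C>0$ with the following property. Suppose that
$$\epsilon\le c,\qquad C\epsilon\le\kappa\le1/\epsilon,\qquad(1+\kappa)\Delta\le c\epsilon.$$
For every $\theta\in\R^p$ there is a $Q$ such that, under (\ref{eq:huber}) and with probability at least $1-\delta$, every near minimizer satisfies
$$\|\wh\theta-\theta\|^2\ge c\,\epsilon^2\log\Big(e+\frac\kappa\epsilon\Big).$$
\end{thm}

Here $s\asymp\epsilon$, so the two theorems match. They also determine the cost of fixing $\kappa$ without knowing $\epsilon$. Take $\delta=e^{-p}$ and $C'\sqrt{p/n}\le\kappa\le1$ with $C'$ large. The largest ratio, over small $\epsilon$, of the worst-case squared error to $\frac pn\vee\epsilon^2$ has exact order $\log(\kappa\sqrt{n/p})$. This order is reached when $\epsilon$ is a large multiple of $\sqrt{p/n}$.

\subsection{Separated Contamination}

The least favorable $Q$ in Theorem \ref{thm:lower} overlaps the Gaussian tail. Outliers that lie further out can be classified with confidence by a discriminator with large weights, and they then have almost no influence.

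\begin{thm}\label{thm:far}
Consider the model (\ref{eq:huber}) with $n>p$. Let $\kappa=2\log(n/p)$, and suppose that $s\le c$ for a sufficiently small $c>0$. Define
$$\gamma=\kappa\Delta+\inf_{A}\big\{\epsilon Q(A^c)+\kappa P_\theta(A)\big\},$$
where $A$ ranges over halfspaces. With probability at least $1-\delta$, every minimizer satisfies $\|\wh\theta-\theta\|^2\le C\kappa\gamma^2$.
\end{thm}

For example, let $Q=N(\theta+\nu,I_p)$ with $\|\nu\|^2\ge4\log(n/p)$, and let $A$ be the set of points closer to $\theta+\nu$ than to $\theta$. Then $Q(A^c)=P_\theta(A)\le\sqrt{p/n}$, and with $\delta=e^{-p}$ we obtain
$$\|\wh\theta-\theta\|^2\lesssim\frac pn\log^3\frac np .$$
This holds even if $\epsilon$ is a small constant, and it agrees with the decay of the error for distant outliers reported in \cite{glyz}.

The gain can be had with no loss in the worst-case rate. Let $\wh\theta_0$ and $\wh\theta_1$ be minimizers for $\kappa_0=\sqrt{p/n}$ and $\kappa_1=2\log(n/p)$. Let $\wh\epsilon$ be the minimum value of the first objective divided by $\kappa_0$. Set $\wt\theta=\wh\theta_1$ if $\|\wh\theta_1-\wh\theta_0\|\le C_*\wh\epsilon$, and $\wt\theta=\wh\theta_0$ otherwise.

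\begin{corollary}\label{cor:two}
For a suitable universal $C_*$, under the assumptions of Theorem \ref{thm:far} and with probability at least $1-2\delta$,
$$\|\wt\theta-\theta\|^2\le C\big\{(\Delta^2\vee\epsilon^2)\wedge\kappa_1\gamma^2\big\}.$$
\end{corollary}

\section{Unknown Covariance}\label{sec:cov}

Now let $\Q$ consist of all nondegenerate Gaussians, and write $\wh G=N(\wh\theta,\wh\Sigma)$. This estimator appears in \cite[Section 6.5]{glyz}.

\begin{thm}\label{thm:cov}
Fix $K\ge1$, and suppose that $\kappa\le K$ and $s\le c$. Let the data be i.i.d.\ from any $P$ with $\TV(P,N(\theta,\Sigma))\le\epsilon$, where $\Sigma$ is positive definite. With probability at least $1-\delta$, every minimizer satisfies
$$\|\Sigma^{-1/2}(\wh\theta-\theta)\|^2\le Cs^2\log\Big(e+\frac\kappa s\Big),\qquad
\|\Sigma^{-1/2}\wh\Sigma\Sigma^{-1/2}-I_p\|_{\rm op}^2\le Cs^2\log^2\Big(e+\frac\kappa s\Big).$$
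The constants $c,C>0$ depend only on $K$.
\end{thm}

The additional difficulty is that Gaussians whose covariances are close in operator norm can be nearly singular to each other in high dimension. We show that a wide discriminator splits the covariance error into two parts. One has Frobenius norm $O(\sqrt{\kappa s})$ and permits a change of measure. The other has operator norm $O(s)$ and barely affects any pair of neurons.

\section{Elliptical Distributions}\label{sec:ell}

An elliptical distribution with center $\theta$ is the law of $\theta+\xi BU$, where $B$ is a matrix, $U$ is uniform on the unit sphere, and $\xi\ge0$ is independent of $U$. Under (\ref{eq:small}), \cite[Theorem 5.1]{glyz} gives the rate $\frac pn\vee\epsilon^2$ for a generator that learns such a distribution. For this generator the size of the weights matters much more.

\begin{thm}\label{thm:ell}
Let $\Q$ be a family of elliptical distributions, let the data be i.i.d.\ from $(1-\epsilon)P_*+\epsilon Q$ where $P_*\in\Q$ has center $\theta$, and let $\wh\theta$ be the center of any near minimizer.
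\begin{enumerate}
\item[(i)] Suppose that $P_*\{v^T(X-\theta)>-t\}\ge\frac12+c_0t$ for all unit vectors $v$ and $t\in(0,1]$, and that $s\le c$. Then $\|\wh\theta-\theta\|^2\le C(s^2+\bk s)$ with probability at least $1-\delta$. Here $c,C$ depend only on $c_0>0$.
\item[(ii)] Suppose that $P_*=P_\theta$, and that $\Q$ contains $(1-\epsilon)N(\eta,I_p)+\epsilon N(\eta,\tau^2I_p)$ for all $\eta\in\R^p$ and $\tau\in(0,1]$. If $\epsilon\le c$, $\kappa\ge C\epsilon$ and $(1+\kappa)\Delta\le c\epsilon$, then there is a $Q$ for which $\|\wh\theta-\theta\|^2\ge\bk\epsilon/800$ with probability at least $1-\delta$.
\end{enumerate}
\end{thm}

Part (i) is essentially what the argument of \cite{glyz} yields, and part (ii) shows that it is sharp. Thus, for Gaussian clean data, $\kappa=1$ and large $n$, the worst-case squared error is of order $\epsilon^2\log(1/\epsilon)$ with the Gaussian location generator and of order $\epsilon$ with the elliptical one.

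\section{Discussions}\label{sec:disc}

\paragraph{The Role of the Generator.} Under (\ref{eq:small}), the Gaussian and elliptical generators give the same rate. This led \cite{glyz} to suggest that statistical complexity is governed by the discriminator alone. Theorems \ref{thm:upper} and \ref{thm:ell} show that the bias depends on the generator once the weights are larger. A flexible generator can center itself on a sharp cluster of outliers. It thereby saves a loss of order $\bk\epsilon$, and pays only the square of its displacement.

\paragraph{Remaining Questions.} Our lower bound requires $\epsilon\gtrsim(1+\kappa)\sqrt{p/n}$. Below this level, we do not know whether the logarithm or the factor $1+\kappa$ in Theorem \ref{thm:upper} can be removed. We have not proved a matching lower bound for the covariance error in Theorem \ref{thm:cov}. Networks of width below $(\kappa/s)^2$ and the deep ReLU class of \cite{glyz} are also outside our analysis.

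\section{Proofs}\label{sec:pf}

For a network $T$, write $r=\tanh(T/2)=2D-1$, and write $r_0$ when $T=T_0$. Then $|r|\le\bk$ and
\begin{equation}
\ell(T)=\log(1+r)\le r,\qquad\ell(-T)=-r-\psi(r),\qquad\psi(r):=r^2\int_0^1\frac{u\,du}{1-ur}\ge\frac{r^2}4.\label{eq:r}
\end{equation}
We often use $\kappa\le\bk(1+\kappa)$. We also use the Cauchy--Schwarz bound $|(G'-G)f|^2\le\chi^2(G'\|G)\,Gf^2$, together with $\chi^2(P_\eta\|P_\theta)=e^{\|\eta-\theta\|^2}-1$.

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:emp}
Let the data be i.i.d.\ from any $P$. With probability at least $1-\delta$, for all $T\in\T_\kappa$ and all neurons $g,g'$,
$$|(\Pn-P)[gg']|\lesssim\Delta,\qquad|(\Pn-P)\ell(T)|\lesssim\kappa\Delta,\qquad|(\Pn-P)[\sig(T)g]|\lesssim(1+\kappa)\Delta.$$
\end{lemma}
\begin{proof}
We follow \cite[Lemma 8.2]{glyz}. Let $\mathcal R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|n^{-1}\sum_i\xi_if(X_i)|$, with independent random signs $\xi_i$. Halfspaces have VC dimension $p+1$, so their indicators have complexity $O(\sqrt{p/n})$ \cite{vw}. The same holds for neurons, because $g=\int_0^1\I\{g>y\}dy$ and each set $\{g>y\}$ is a halfspace. Hence $\mathcal R(\T_\kappa)\lesssim\kappa\sqrt{p/n}$.

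The contraction inequality \cite[Theorem 12]{bm} gives $\mathcal R(q\circ\mathcal F)\le2\,{\rm Lip}(q)\mathcal R(\mathcal F)+|q(0)|/\sqrt n$. We apply it to $q=\ell$ and $q=\sig$. For products of $[0,1]$-valued functions, we apply it to the two squares in $4ab=(a+b)^2-(a-b)^2$. The three classes in the statement therefore have complexities of order at most $\sqrt{p/n}$ times $1$, $\kappa$ and $1+\kappa$. They are uniformly bounded by $1$, $\kappa$ and $1$. Symmetrization and McDiarmid's inequality finish the proof.
\end{proof}

All remaining arguments are deterministic on the event of Lemma \ref{lem:emp}, which we assume from now on. Recall that the constant $1$ is a neuron.

\begin{lemma}\label{lem:coarse}
For every distribution $G$ and every $T\in\T_\kappa$,
\begin{equation}
J(G,T)+G\psi(r)\le(P-G)r+C\kappa\Delta.\label{eq:basic}
\end{equation}
Suppose that $P_*\in\Q$, $\TV(P,P_*)\le\epsilon$ and $s\le1$. Then $J(P_*,T)+P_*\psi(r)\le C\bk s$ for all $T\in\T_\kappa$, and every near minimizer satisfies
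$$F(\wh G)\lesssim\bk s,\qquad\sup_{H\ \mathrm{halfspace}}|\wh G(H)-P_*(H)|\lesssim\omega:=s\vee\sqrt{\bk s}.$$
\end{lemma}
\begin{proof}
Inequality (\ref{eq:basic}) follows from (\ref{eq:r}) and Lemma \ref{lem:emp}. For $G=P_*$, its right side is at most $2\bk\epsilon+C\kappa\Delta\lesssim\bk s$. Thus $F(\wh G)\le F(P_*)+\bk s\lesssim\bk s$. Testing with $T=\pm a\I_H$ for $0<a\le\kappa$ and using (\ref{eq:quad}), we get
\begin{equation}
F(G)\ge\frac a2|(\Pn-G)(H)|-\frac{a^2}4\qquad\mbox{for every }G.\label{eq:test}
\end{equation}
Take $G=\wh G$ and $a=\bk\wedge\sqrt{\bk s}$, and use $|(\Pn-P_*)(H)|\lesssim s$.
\end{proof}

For the Gaussian generator classes and small $s$, the lemma confines the near minimizers to a compact set of parameters. Since $F$ is continuous in total variation, exact minimizers exist.

\begin{lemma}\label{lem:match}
Let $T_0$ be optimal at a nondegenerate Gaussian $G$. For every halfspace $H$,
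$$\big|G[\ell(-T_0)\I_H]+(P-G)[(1-D_0)\I_H]\big|\le\mu+G\psi(r_0)+C(1+\kappa)\Delta.$$
\end{lemma}
\begin{proof}
By (\ref{eq:mu}),
$$\Lambda(\I_H)=(\Pn-P)[(1-D_0)\I_H]+(P-G)[(1-D_0)\I_H]-G[r_0\I_H].$$
Substitute $-r_0=\ell(-T_0)+\psi(r_0)$, and use $|\Lambda(\I_H)|\le\mu$ and Lemma \ref{lem:emp}.
\end{proof}

\begin{lemma}\label{lem:int}
Let $M,\zeta>0$. Suppose that $P_{\theta}f^2\le M^2$ and $|P_{\theta}[f\I_H]|\le\zeta$ for every halfspace $H$. Put $L=2\sqrt{\log(e+M/\zeta)}$. For a unit vector $v$ and $z=v^T(x-\theta)$,
$$|P_{\theta}[fz]|\lesssim\zeta L,\qquad|P_{\theta}[f(z^2-1)]|\lesssim\zeta L^2.$$
Moreover, if $d=\|\eta-\theta\|\le1$, then $|(P_\eta-P_{\theta})f|\le5d\zeta Le^{dL}$.
\end{lemma}
\begin{proof}
For $t\ge0$, the hypothesis and Cauchy--Schwarz give
$$|P_{\theta}[f\I\{\pm z>t\}]|\le\zeta\wedge Me^{-t^2/4}\le\zeta e^{-(t^2-L^2)_+/4}.$$
Let $q$ be smooth, with a derivative of at most exponential growth. Writing $q(z)=q(0)+\int_0^zq'(t)dt$ and applying Fubini's theorem, we obtain
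$$|P_{\theta}[fq(z)]|\le\zeta|q(0)|+\zeta\int_\R|q'(t)|e^{-(t^2-L^2)_+/4}dt.$$
Since $L\geq2$, the choices $q(z)=z$ and $q(z)=z^2-1$ give the first two bounds. For the last one, write $\eta=\theta+dv$ and take $q(z)=e^{dz-d^2/2}-1$. Then $|q(0)|\le d/2$ and $|q'(t)|\le de^{d|t|}$. Because $d\le L/2$, the integral is at most
$$2de^{dL}\Big(L+\int_0^\infty e^{(d-L/2)y-y^2/4}\,dy\Big)\le2de^{dL}(L+\sqrt\pi).$$
The claim follows from $\frac12+2L+2\sqrt\pi\le5L$.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $T_0$ be optimal at $P_\theta$, and suppose that $P_\theta r_0^2\le(\bk/100)^2$. If $d=\|\eta-\theta\|\le\bk$, then
$$F(P_\eta)-F(P_\theta)\ge(P_\eta-P_\theta)\ell(-T_0)+\frac{d^2}{256}-\frac{\mu d}8.$$
\end{lemma}
\begin{proof}
Let $H=\{x:\|x-\theta\|<\|x-\eta\|\}$, $a=d/16$ and $h=a(\I_H-T_0/\kappa)$. The function $T_0+h$ is a convex combination of $T_0$ and $\kappa\I_H$, so it belongs to $\T_\kappa$. Since $|h|\le2a$ and $\ell''\ge-1/4$,
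\begin{equation}
F(P_\eta)\ge J(P_\eta,T_0+h)\ge J(P_\eta,T_0)+\Lambda(h)+(P_\theta-P_\eta)[D_0h]-a^2.\label{eq:growth}
\end{equation}
Here $J(P_\eta,T_0)=F(P_\theta)+(P_\eta-P_\theta)\ell(-T_0)$, and $\Lambda(h)\ge-2a\mu$ by Proposition \ref{prop:kkt}.

Write $D_0h=a(\frac12\I_H+R)$, where $R=\frac12r_0\I_H-D_0T_0/\kappa$. Concavity of $\tanh$ on $[0,\infty)$ gives $|r_0|\ge(|T_0|/\kappa)\tanh(\kappa/2)\ge0.46\,\bk|T_0|/\kappa$. Hence $|R|\le3|r_0|/\bk$. As $d\le1$,
$$|(P_\theta-P_\eta)R|\le0.03\sqrt{e^{d^2}-1}\le0.04d,\qquad(P_\theta-P_\eta)(H)=2\Phi(d/2)-1\ge0.35d.$$
Thus $(P_\theta-P_\eta)[D_0h]\ge ad/8$. Substituting into (\ref{eq:growth}) proves the lemma.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $d=\|\wh\theta-\theta\|$. Lemma \ref{lem:coarse} gives $2\Phi(d/2)-1\lesssim\omega$, and so $d\lesssim\omega$ when $c$ is small. If $\bk\le C_1s$ for a large constant $C_1$, this already gives $d\lesssim s$. Assume therefore that $\bk>C_1s$, so that
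\begin{equation}
d^2\lesssim\bk s\le s.\label{eq:crude}
\end{equation}

Let $T_0$ be optimal at $P_\theta$. Lemma \ref{lem:coarse} gives $F(P_\theta)+P_\theta\psi(r_0)\lesssim\bk s$, and both terms are nonnegative. Hence $P_\theta r_0^2\lesssim\bk s$ by (\ref{eq:r}), and $\mu\lesssim s$ by Proposition \ref{prop:kkt}. For large $C_1$, both hypotheses of Lemma \ref{lem:growth} hold with $\eta=\wh\theta$.

Since $|(P-P_\theta)[(1-D_0)\I_H]|\le\epsilon$, Lemma \ref{lem:match} shows that $|P_\theta[\ell(-T_0)\I_H]|\le Cs$ for every halfspace $H$. Apply Lemma \ref{lem:int} to $f=\ell(-T_0)$ with $\zeta=Cs$ and $M=C\kappa$, where $C\geq 1$, so that $L=2\sqrt{\log(e+\kappa/s)}$. Combining it with Lemma \ref{lem:growth} and $F(P_{\wh\theta})\le F(P_\theta)+s^2$, we get
$$d^2\lesssim s^2+dsLe^{dL}.$$
If $dL\le1$, this yields $d\lesssim sL$. If $dL>1$, then $d\le d^2L\lesssim sL$ by (\ref{eq:crude}).
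\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By translation, assume $\theta=0$. Let $\alpha>0$ be a small universal constant, to be fixed at the end. Implicit constants in this proof do not depend on $\alpha$. Choose the constants in the theorem so that $c\le\alpha$ and $R:=\bk/\epsilon\ge\alpha^{-2}$.

\emph{The contamination.} Put $a=\alpha\bk$, and define $t$ by $a\bar\Phi(t)=\epsilon$. Then $\bar\Phi(t)\le R^{-1/2}\le\alpha$. Thus $t$ is large when $\alpha$ is small, and $t^2\gtrsim\log R$. The condition $\kappa\le1/\epsilon$ implies $\kappa/\epsilon\le R^2$, so
\begin{equation}
\log\big(e+\kappa/(\alpha\epsilon)\big)\lesssim t^2.\label{eq:t}
\end{equation}
Let $Q$ be $P_0$ conditioned on $\{x_1>t\}$, so that $dP/dP_0=1-\epsilon+a\I\{x_1>t\}$. Set $m=a\phi(t)$. Mills' inequalities and $t^2\bar\Phi(t)\le1/2$ give
\begin{equation}
\epsilon t\le m\le2\epsilon t,\qquad m^2\le2a\epsilon,\qquad mt\le a\le\alpha.\label{eq:m}
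\end{equation}
We compare each $P_\eta$ with $\|\eta\|\le m/4$ to the generator $G=P_{\theta_0}$, where $\theta_0=(m/2,0,\dots,0)^T$.

\emph{The optimal discriminator at $G$.} We have $dP_0/dG=e^{-mx_1/2+m^2/8}$. Since $\epsilon\le a$,
$$\chi^2:=\chi^2(P\|G)\le2(e^{m^2/4}-1)+2P_0\big[(a^2\I\{x_1>t\}+\epsilon^2)e^{-mx_1/2+m^2/8}\big]\lesssim a\epsilon.$$
Let $T_0$ be optimal at $G$. By Cauchy--Schwarz and (\ref{eq:r}), every halfspace $H$, including $\R^p$, satisfies
\begin{equation}
|(P-G)[r_0\I_H]|\le2\sqrt{\chi^2\,G\psi(r_0)}\le2\chi^2+\tfrac12G\psi(r_0).\label{eq:cs}
\end{equation}
Also $\kappa\Delta\le a\epsilon$. Hence (\ref{eq:basic}) gives $F(G)+\frac12G\psi(r_0)\lesssim a\epsilon$, and Proposition \ref{prop:kkt} gives $\mu\lesssim\alpha\epsilon$. Define
$$f=\ell(-T_0)+\frac12\Big(\frac{dP}{dG}-1\Big).$$
By Lemma \ref{lem:match}, (\ref{eq:cs}) and $1-D_0=(1-r_0)/2$, we have $|G[f\I_H]|\lesssim\alpha\epsilon$ for all $H$. Moreover $Gf^2\lesssim\kappa^2+a\epsilon\lesssim\kappa^2$. Lemma \ref{lem:int}, applied at $\theta_0$, has $L\lesssim t$ by (\ref{eq:t}). For $\|\eta\|\le m/4$ we have $\|\eta-\theta_0\|\le m$, so (\ref{eq:m}) yields
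\begin{equation}
|(P_\eta-G)f|\lesssim m\alpha\epsilon t\le\alpha m^2.\label{eq:rem}
\end{equation}

\emph{The comparison.} Let $u=m/2-\eta_1\in[m/4,3m/4]$. Completing the square gives
$$P_\eta\Big[\frac{dP}{dG}\Big]=e^{um/2}\big(1-\epsilon+a\bar\Phi(t+u)\big).$$
For small $\alpha$, (\ref{eq:m}) implies $\epsilon-a\bar\Phi(t+u)\ge au\phi(t+u)=um\,e^{-tu-u^2/2}\ge\frac34um$. Therefore $P_\eta[dP/dG]\le e^{-um/4}\le1-m^2/32$. Together with (\ref{eq:rem}), this gives
$$F(P_\eta)-F(G)\ge(P_\eta-G)\ell(-T_0)=(P_\eta-G)f+\frac12\Big(1-P_\eta\Big[\frac{dP}{dG}\Big]\Big)\ge\frac{m^2}{64}-O(\alpha m^2).$$
Fix $\alpha$ so small that the right side is at least $m^2/128$ and $t^2>512$. The gap then exceeds $4\epsilon^2\ge s^2$. Thus every near minimizer has $\|\wh\theta\|>m/4\ge\epsilon t/4$, and (\ref{eq:t}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:far}]
For small $c$ we have $\kappa\ge3$ and $\beta:=1-\epsilon\ge1/2$. For $D=\sig(T)$, define
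$$y=(1+\beta)(1-D),\qquad y'=(1+\beta)D/\beta,\qquad\varphi(u)=u-1-\log u\ge0.$$
Since $(y-1)+\beta(y'-1)=0$, the function $\varphi(y)+\beta\varphi(y')$ equals $-\ell(-T)-\beta\ell(T)$ plus a constant. In particular, it is $1$-Lipschitz in $T$. It vanishes at $T=\log\beta$. For a constant $V$ not depending on $T$, we therefore have
$$P\ell(T)+P_\theta\ell(-T)=V-\mathcal E(T),\qquad\mathcal E(T):=P_\theta[\varphi(y)+\beta\varphi(y')]+\epsilon Q[-\log D]\ge0.$$

Choose a halfspace $A$ with $\epsilon Q(A^c)+\kappa P_\theta(A)\le\gamma$, and let $T^*=\log\beta+\frac\kappa4\I_A\in\T_{\kappa/2}$. Using $-\log D\le e^{-T}$ and $e^{-\kappa/4}=\sqrt{p/n}$, we find
$$\mathcal E(T^*)\le\frac\kappa4P_\theta(A)+2\epsilon Q(A^c)+2\sqrt{p/n}\lesssim\gamma.$$
Let $T_0$ be optimal at $P_\theta$, and let $y_0$ be the corresponding $y$. By Lemma \ref{lem:emp},
$$0\le F(P_\theta)-J(P_\theta,T^*)\le\mathcal E(T^*)-\mathcal E(T_0)+C\kappa\Delta.$$
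Thus $\mathcal E(T_0)\lesssim\gamma$, and Proposition \ref{prop:kkt} with $\kappa'=\kappa/2$ gives $\mu\lesssim\gamma$. For a halfspace $H$,
$$\Lambda(\I_H)=(\Pn-P)[(1-D_0)\I_H]+P_\theta[(y_0-1)\I_H]+\epsilon Q[(1-D_0)\I_H].$$
Both $\epsilon Q[1-D_0]$ and $P_\theta\varphi(y_0)$ are at most $\mathcal E(T_0)$. It follows that $|P_\theta[\I_H\log y_0]|\lesssim\gamma$.

The function $\log y_0$ differs from $\ell(-T_0)$ by a constant, and $|\log y_0|\le2\kappa$. As in the proof of Theorem \ref{thm:upper}, $d=\|\wh\theta-\theta\|\le1$ and the hypotheses of Lemma \ref{lem:growth} hold. Lemmas \ref{lem:int} and \ref{lem:growth} and $F(P_{\wh\theta})\le F(P_\theta)$ give
$$d\lesssim\gamma Le^{dL},\qquad L=2\sqrt{\log(e+\kappa/\gamma)}.$$
If $\kappa\gamma^2\ge1$, the theorem follows from $d\le1$. Otherwise $\gamma<1$ and $L\le2\sqrt{\log(e+\gamma^{-3})}$, so $dL\lesssim\gamma L^2e^L\lesssim1$. Hence $d\lesssim\gamma L$. Finally, $\gamma\ge\kappa e^{-\kappa/4}$ implies $L^2\lesssim\kappa$.
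\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
Work on the events of Lemma \ref{lem:emp} for both $\kappa_0$ and $\kappa_1$. Theorem \ref{thm:upper} and Lemma \ref{lem:coarse} give $\|\wh\theta_0-\theta\|+\wh\epsilon\lesssim\epsilon+\Delta$. Hence $\|\wt\theta-\theta\|\lesssim\epsilon+\Delta$. Since $\sqrt{\kappa_1}\gamma\ge\Delta$, this proves the claim unless $\sqrt{\kappa_1}\gamma\le c'\epsilon$ for a small constant $c'$.

In that case $\Delta\le c'\epsilon$, and both $\wh\theta_0$ and $\wh\theta_1$ are within $O(\epsilon)$ of $\theta$. The halfspace $A$ of the preceding proof satisfies $P(A)\ge(1-c')\epsilon$ and $P_\theta(A)\le c'\epsilon$. By Cauchy--Schwarz, $P_{\wh\theta_0}(A)\le c'\epsilon+C\epsilon\sqrt{c'\epsilon}$. For small $c'$ we obtain $(\Pn-P_{\wh\theta_0})(A)\ge\epsilon/2$. Now (\ref{eq:test}) with $a=\kappa_0$ gives $\wh\epsilon\ge(\epsilon-\kappa_0)/4\ge\epsilon/8$. Thus $\wt\theta=\wh\theta_1$ if $C_*$ is large, and Theorem \ref{thm:far} applies.
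\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cov}]
Constants in this proof may depend on $K$, so $\bk\asymp\kappa$. The class $\T_\kappa$ and the conclusions of Lemma \ref{lem:emp} are invariant under invertible affine maps. We may therefore choose coordinates in which
$$\wh G=N(0,I_p),\qquad P_*:=N(\theta,\Sigma),\qquad\Sigma=I_p+{\rm diag}(\lambda).$$
Apply Lemma \ref{lem:coarse} to $\{v^Tx\le j\}$ for unit vectors $v$ and $j=0,1$. It gives $|(j-v^T\theta)/\sqrt{v^T\Sigma v}-j|\lesssim\omega$, and hence $\|\theta\|+\|\lambda\|_\infty\lesssim\omega$. The two norms in the theorem are then at most $2\|\theta\|$ and $2\|\lambda\|_\infty$. This settles the case $\kappa\le s$. Assume $\kappa>s$, so that $\omega^2\asymp\kappa s$.

\emph{Splitting the covariance error.} Let $h_i(x)=\I\{|x_i|>1\}-2\bar\Phi(1)\in\T_3$ and $m_i=P_*h_i$. Taylor expansion gives
$$m_i=\phi(1)\lambda_i+O(\lambda_i^2+\theta_i^2)=\phi(1)\lambda_i+O(\kappa s).$$
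Under each of $P_*$ and $\wh G$, the $h_i$ are independent with variances at most $1/4$. Also $\wh Gh_i=0$. For $\|w\|_1\le\kappa/3$, test with $T=\sum_iw_ih_i$. By (\ref{eq:quad}) and $|(\Pn-P_*)\ell(T)|\lesssim\kappa s$,
$$F(\wh G)\ge\tfrac12w^Tm-\tfrac1{16}\|w\|^2-\tfrac18(w^Tm)^2-C\kappa s.$$
Both $F(\wh G)$ and $(w^Tm)^2\le\kappa^2\|m\|_\infty^2$ are $O(\kappa s)$. Hence, for some constant $C_2$,
\begin{equation}
w^Tm-\|w\|^2/8\le C_2\kappa s\qquad\mbox{whenever }\|w\|_1\le\kappa/3.\label{eq:dual}
\end{equation}
Let $m_i'={\rm sign}(m_i)(|m_i|-4C_2s)_+$. For $w=\rho m'$ with $0<\rho\le1$, the left side of (\ref{eq:dual}) is at least $\frac78\rho\|m'\|^2+4C_2s\|w\|_1$. No such $w$ can have $\|w\|_1=\kappa/3$. Thus $\|m'\|_1<\kappa/3$, and the choice $\rho=1$ gives $\|m'\|^2\lesssim\kappa s$. The vector $\lambda'=m'/\phi(1)$ therefore satisfies
$$\|\lambda'\|^2\lesssim\kappa s,\qquad\|\lambda-\lambda'\|_\infty\lesssim s.$$
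Put $G'=N(\theta,I_p+{\rm diag}(\lambda'))$. Then
\begin{equation}
\chi^2(G'\|\wh G)=\prod_{i=1}^p\frac{\exp\{\theta_i^2/(1-\lambda_i')\}}{\sqrt{1-\lambda_i'^2}}-1\lesssim\kappa s.\label{eq:chi}
\end{equation}
By Pinsker's inequality, the projections of $G'$ and $P_*$ on any subspace of dimension at most two are within $O(s)$ in total variation. Together with Lemma \ref{lem:emp}, this gives
\begin{equation}
|(\Pn-G')[g\I_H]|\lesssim s\qquad\mbox{for all neurons $g$ and halfspaces $H$}.\label{eq:pair}
\end{equation}

\emph{The optimal discriminator.} Let $T_0$ be optimal at $\wh G$. Proposition \ref{prop:kkt} gives $\mu\lesssim s$. The function $\ell$ is strongly concave on $[-K,K]$, and $\Lambda(T-T_0)\le0$ on $\T_\kappa$. Therefore
\begin{equation}
(\Pn+\wh G)(T-T_0)^2\lesssim F(\wh G)-J(\wh G,T)\qquad\mbox{for all }T\in\T_\kappa.\label{eq:strong}
\end{equation}
Taking $T=0$ gives $(\Pn+\wh G)T_0^2\lesssim\kappa s\lesssim s$. Since $D_0=\frac12+\frac14T_0+O(T_0^2)$,
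$$\Lambda(\I_H)=\tfrac12(\Pn-\wh G)(H)-\tfrac14(\Pn+\wh G)[T_0\I_H]+O(s).$$
By (\ref{eq:pair}), we may replace $\Pn$ by $G'$ on the right. By (\ref{eq:chi}) and Cauchy--Schwarz, $G'[T_0\I_H]=\wh G[T_0\I_H]+O(s)$. Hence $\wh G[T_0\I_H]=(G'-\wh G)(H)+O(s)$. As $\ell(-T_0)=-\frac12T_0+O(T_0^2)$, the function
$$f=\ell(-T_0)+\frac12\Big(\frac{dG'}{d\wh G}-1\Big)$$
satisfies $|\wh G[f\I_H]|\lesssim s$ for all $H$. It also satisfies $\wh Gf^2\lesssim\kappa^2$.

\emph{Stationarity.} We use Danskin's envelope argument. Fix a unit vector $v$ and let $z=v^Tx$. Consider the path $G_t=N(tv,I_p)$ with score $q=z$, or the path $G_t=N(0,I_p+2tvv^T)$ with score $q=z^2-1$. In both cases $(dG_t/d\wh G-1)/t\to q$ in $L_1(\wh G)$ as $t\to0$. Let $T_t$ be optimal at $G_t$. Since $J(G_t,\cdot)\to J(\wh G,\cdot)$ uniformly, (\ref{eq:strong}) shows that $T_t\to T_0$ in $L_2(\wh G)$. Minimality of $\wh G$ gives
$$0\le F(G_t)-F(\wh G)\le(G_t-\wh G)\ell(-T_t).$$
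Divide by $|t|$ and let $t\to0$ from both sides, using $|\ell(-T_t)|\le\kappa$. We obtain $\wh G[\ell(-T_0)q]=0$, and so $G'q=2\wh G[fq]$. Lemma \ref{lem:int} now yields
$$|v^T\theta|\lesssim s\sqrt{\log(e+\kappa/s)},\qquad|v^T{\rm diag}(\lambda')v+(v^T\theta)^2|\lesssim s\log(e+\kappa/s).$$
Take suprema over $v$, and recall that $\|\theta\|^2\lesssim s$ and $\|\lambda-\lambda'\|_\infty\lesssim s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ell}]
For (i), let $d=\|\wh\theta-\theta\|>0$ and $H=\{x:(\theta-\wh\theta)^T(x-\wh\theta)>0\}$. Symmetry gives $\wh G(H)\le1/2$, while $P_*(H)\ge\frac12+c_0(d\wedge1)$. Lemma \ref{lem:coarse} gives $c_0(d\wedge1)\lesssim\omega$, which proves the claim for small $c$.

For (ii), assume $\theta=0$, and let $e_1$ be the first coordinate vector. Set $m^2=\bk\epsilon/200$ with $m>0$, and $\tau=(m/8)\wedge(\epsilon/40)$. Define
$$Q=N(me_1,\tau^2I_p),\qquad G^*=(1-\epsilon)P_{me_1}+\epsilon Q\in\Q.$$
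For any $T\in\T_\kappa$, write $b=(P_{me_1}r^2)^{1/2}$. By (\ref{eq:basic}) and (\ref{eq:r}),
$$J(G^*,T)\le(1-\epsilon)\big(b\sqrt{e^{m^2}-1}-b^2/4\big)+O(\kappa\Delta)\le2m^2+O(\kappa\Delta).$$
Under the assumptions, $\kappa\Delta$ and $s^2$ are arbitrarily small multiples of $\bk\epsilon$. Every near minimizer therefore has $F(\wh G)<\bk\epsilon/32$.

Now let $G$ be symmetric about a point $\eta$ with $\|\eta\|\le m/2$. Let $A=\{|x_1-m|\le2\tau\}$, and let $A'=2\eta-A$ be its reflection. These slabs are disjoint, and $G(A)=G(A')$. We have $Q(A)\ge0.95$ and $P_0(A')\le\epsilon/20$. Thus $P(A)\ge0.95\epsilon$ and $P(A')\le0.1\epsilon$. By Lemma \ref{lem:emp}, $\Pn(A)\ge0.8\epsilon$ and $\Pn(A')\le0.2\epsilon$.

Put $a=\bk/2$. Both $a\I_A$ and $-a\I_{A'}$ lie in $\T_\kappa$, and (\ref{eq:quad}) gives $\ell(a)\ge7a/16$ and $\ell(-a)\ge-9a/16$. If $G(A)\le0.4\epsilon$, then
$$J(G,a\I_A)\ge(7\cdot0.8-9\cdot0.4)\,a\epsilon/16=a\epsilon/8.$$
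Otherwise $G(A')>0.4\epsilon$, and
$$J(G,-a\I_{A'})\ge(7\cdot0.4-9\cdot0.2)\,a\epsilon/16=a\epsilon/16.$$
In either case $F(G)\ge\bk\epsilon/32$, so $G$ is not a near minimizer. Hence $\|\wh\theta\|^2>m^2/4=\bk\epsilon/800$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{barron} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory}, 39:930--945, 1993.
\bibitem{bm} P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{Journal of Machine Learning Research}, 3:463--482, 2002.
\bibitem{cgr} M. Chen, C. Gao and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Annals of Statistics}, 46:1932--1960, 2018.
\bibitem{dkk} I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. In \emph{FOCS}, 2016.
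\bibitem{dkpp} I. Diakonikolas, D. M. Kane, A. Pensia and T. Pittas. Near-optimal algorithms for Gaussians with Huber contamination: mean estimation and linear regression. arXiv:2312.01547, 2023.
\bibitem{dl} D. L. Donoho and R. C. Liu. The ``automatic'' robustness of minimum distance functionals. \emph{Annals of Statistics}, 16:552--586, 1988.
\bibitem{ft} F. Farnia and D. Tse. A convex duality framework for GANs. arXiv:1810.11740, 2018.
\bibitem{glyz} C. Gao, J. Liu, Y. Yao and W. Zhu. Robust estimation and generative adversarial nets. arXiv:1810.02030, 2018.
\bibitem{gyz} C. Gao, Y. Yao and W. Zhu. Generative adversarial nets for robust scatter estimation: a proper scoring rule perspective. \emph{Journal of Machine Learning Research}, 21:1--48, 2020.
\bibitem{gan} I. Goodfellow, J. Pouget-Abadie, M. Mirza, B. Xu, D. Warde-Farley, S. Ozair, A. Courville and Y. Bengio. Generative adversarial nets. In \emph{NIPS}, 2014.
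\bibitem{huber} P. J. Huber. Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics}, 35:73--101, 1964.
\bibitem{lc} S. Liu and K. Chaudhuri. The inductive bias of restricted $f$-GANs. arXiv:1809.04542, 2018.
\bibitem{vw} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{wt} Z. Wang and Z. Tan. Tractable and near-optimal adversarial algorithms for robust estimation in contaminated Gaussian models. arXiv:2112.12919, 2021.
\bibitem{wu} K. Wu, G. W. Ding, R. Huang and Y. Yu. On minimax optimality of GANs for robust mean estimation. In \emph{AISTATS}, PMLR 108:4541--4551, 2020.
\bibitem{zjj} B. Zhu, J. Jiao and M. I. Jordan. Robust estimation for nonparametric families via generative adversarial networks. arXiv:2202.01269, 2022.
\bibitem{zjs} B. Zhu, J. Jiao and J. Steinhardt. Generalized resilience and robust statistics. \emph{Annals of Statistics}, 50:2256--2283, 2022.
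\end{thebibliography}

\end{document}
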